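\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{A Short Proof of Identification for Active Feature Acquisition\\ in Static Feature Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active feature acquisition (AFA) agent chooses which costly features to measure before a label is predicted. Von Kleist, Zamanian, Shpitser and Ahmidi showed that, for static features, the agent's expected cost can be identified from incomplete retrospective data by simulations in which unavailable features are blocked. Their proof constructs an auxiliary intervention and a chain of counterfactual independences at every acquisition step. We prove the same theorem, under the same assumptions, from Bayes' rule and the chain rule. The probability of any fixed string of actions depends only on values that are already known, both in the simulation and at deployment, so it cancels from the conditional law of the remaining values. The proof needs no counterfactual graphs and no importance weights, and it covers arbitrary feature distributions. It also yields short proofs of the Bellman equation, double robustness and the influence function.
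\end{abstract}

\section{Introduction}

The inputs of a prediction model are often expensive. A diagnosis may rest on laboratory tests or invasive procedures, and each of these has to be worth its cost. Active feature acquisition (AFA) leaves this choice to an agent, which requests features one at a time and then passes them to a classifier.

Before such an agent is used, one wants to know what costs it will incur. The available records were collected under someone else's decisions and may lack the features that the agent requests. Von Kleist \textit{et al.} \cite{static,timevarying} call this problem active feature acquisition performance evaluation (AFAPE). Their solution, semi-offline reinforcement learning (RL), runs a policy on each record while forbidding requests for missing features. The main theorem of \cite{static} expresses the cost at deployment through the distribution of these simulated runs. It does not require any record to be complete.

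\subsection{Paper Goal}

Our goal is a simpler proof of that theorem, which appears in \cite[Section 5.3]{static} under the title ``Identification of $J$ for the semi-offline RL view''. We keep its full scope: randomized adaptive policies, a random stopping time, any blocked simulation policy, and positivity only for the feature sets that the agent would request. The results are those of \cite{static}. The contribution is the argument.

\subsection{Paper Outline and Contributions}

Section \ref{sec_background} reviews earlier proofs and the ideas that we borrow. Section \ref{sec_problem} fixes the model. In Section \ref{sec_semi}, we prove the identification theorem by comparing the probability of one action string under two laws. The same comparison gives the Bellman equation and the properties of the three semi-offline estimators, with two short calculations placed in the appendices. Section \ref{sec_discussion} discusses what has been simplified. No result of \cite{static} is used in any proof.

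\section{Background and Related Methods}
\label{sec_background}

We first describe existing identification arguments for AFAPE and then the classical ideas behind ours.

\subsection{Active Feature Acquisition Performance Evaluation (AFAPE)}

\textit{Stepwise counterfactual arguments:}
Blocking was used in AFA by Yoon \textit{et al.} \cite{yoon} and Janisch \textit{et al.} \cite{janisch}. The correction for it was derived in \cite{timevarying} for time-varying features and in \cite{static} for static ones. The proof in \cite[Appendix E]{static} replaces the simulation policy by the target policy one step at a time. Each acquisition step introduces an intervention on the missingness indicator, applies exchangeability and consistency twice, removes the indicator by a further independence, and checks positivity.

\textit{Weighting arguments:}
Kobayashi, Madaan and Joshi \cite{kmj} adopt the assumptions of \cite{static} and identify an entropy-based policy value in importance-weighted form. Their simulation policy is the target policy, restricted to the available features and renormalized. This is the closest later result that we know. Our comparison rests on their statement and set-up, not on a line-by-line reading of their Appendix A.1. Weighting for testing regimes under a no direct effect assumption goes back to \cite{ror}.

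\textit{Invariance of conditionals:}
Kobayashi \textit{et al.} \cite{l2m} identify a one-step acquisition criterion from the records in which the candidate feature is present. Rezvan \textit{et al.} \cite{rezvan} use the fact that a mask independent of the data leaves the feature and label conditionals unchanged. Eq.~\ref{eq_key} below is a statement of this kind for whole simulated histories, with a mask that may depend on covariates.

\subsection{Ignorability}

A selection probability that depends only on observed values cancels from inference about the unobserved ones. This is Rubin's ignorability argument \cite{rubin}. Robins and Gill \cite{rg} studied processes that choose the next variable to observe from those already seen, and such processes are ignorable in this sense. We apply this idea to the blocked simulation, after averaging over the retrospective missingness. The resulting expression is a version of the G-formula \cite{robins}.

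\subsection{Semi-parametric Theory}

The telescoping form of doubly robust estimators and exact formulas for their bias are standard \cite{bang,jiang,rrb,kallus}. So is the passage from double robustness to orthogonality against nuisance scores \cite{ceinr}. The appendices use both ideas and carry out the calculations in full.

\section{AFAPE Problem Definition}
\label{sec_problem}

We use the model of \cite{static}. That paper marks simulated and counterfactual variables with primes and subscripts. We keep one set of variables and vary the probability law.

\subsection{Retrospective Data}

A subject has underlying features $X_{(1)}\in\mathbb{R}^d$ and a label $Y$. We write $Z=(X_{(1)},Y)$ and place no restriction on its law $p$. The indicator $R\in\{0,1\}^d$ marks the recorded features. A record is $(X,R,Y)$, where $X_i=X_{(1),i}$ if $R_i=1$ and $X_i$ is missing otherwise.

Two subvectors of $X_{(1)}$ are always recorded. The free features $X^0$ are shown to the agent at the start. The features $X_o$ govern the missingness and need not be shown to the agent.

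\subsection{AFA and Classification Process}

At step $t\geq1$, the agent holds the history $H^{t-1}=(X^0,A^1,X^1,\dots,A^{t-1},X^{t-1})$ and draws an action $A^t\in\{1,\dots,d,\text{stop}\}$ from a known policy $\pi_\alpha(\cdot\mid H^{t-1})$. The action $A^t=i$ reveals $X^t=X_{(1),i}$. The action ``stop'' ends the run, at a step denoted by $T$. All policies stop by some fixed step, as is automatic when no feature is requested twice.

We let $R^t\in\{0,1\}^d$ mark the features requested by $A^1,\dots,A^t$. We also abbreviate
\[
G^t=(X_o,H^{t-1},A^t).
\]
Statements about step $t$ refer to the event $\{T\geq t\}$.

The cost of a run is $C=c(H^{T-1},Y)$ for a known bounded function $c$. This covers the misclassification cost of a fixed classifier, the acquisition cost, and their sum.

\subsection{Problem Definition}

Let $q$ be the law obtained by drawing $(Z,R)$ and then running $\pi_\alpha$ on $Z$, without regard to $R$. The target of AFAPE is
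\[
J=\E_q[C].
\]
It is identified if it is determined by the law of $(X,R,Y)$.

\subsection{Assumptions}

The description above expresses the structural assumptions of \cite{static}. Features are static and measured without noise, and measuring them has no direct effect. Records are consistent with the underlying values, requests are complied with, and subjects do not interfere with each other. In addition, we assume the following.

\medskip\noindent
\textit{Missing-at-random (MAR) assumption:}
\begin{equation}
\label{eq_mar}
p(R=r\mid Z)=\pi_\beta(r\mid X_o).
\end{equation}
This combines the MAR condition of \cite{static} with its standing assumption that the label plays no part in the missingness mechanism. For $s\in\{0,1\}^d$, we write
\[
e(s,X_o)=\sum_{r\geq s}\pi_\beta(r\mid X_o)
\]
for the probability that all features in $s$ are recorded. Here $r\geq s$ is meant coordinatewise, so $e$ is nonincreasing in $s$.

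\section{Semi-offline Reinforcement Learning View}
\label{sec_semi}

\subsection{The Semi-offline Sampling Policy}

The simulation starts from a known policy $\pi_{sim}$, which may differ from $\pi_\alpha$.

\begin{definition}
\label{def_blocked}
(Blocked policy \cite{static}).
Call an action available under $r$ if it is ``stop'' or a feature $i$ with $r_i=1$. A policy $\pi'_{sim}(\cdot\mid h,r)$ is a blocked version of $\pi_{sim}(\cdot\mid h)$ if
\begin{enumerate}
\item[1)] it gives probability zero to every unavailable action, and
\item[2)] it gives positive probability to every available action that has positive probability under $\pi_{sim}(\cdot\mid h)$.
\end{enumerate}
\end{definition}

Let $p'$ be the law obtained by drawing $(Z,R)$ and then running $\pi'_{sim}(\cdot\mid H^{t-1},R)$ on $Z$. By condition 1, the run reads only recorded features. The joint $p'$-law of the record and the run is therefore determined by the law of $(X,R,Y)$.

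In \cite{static}, the target is also written as $\E_{p'}[C_{(\pi_\alpha)}]$, the mean cost when $\pi_\alpha$ replaces $\pi'_{sim}$ in this construction. That replacement turns the definition of $p'$ into the definition of $q$, so this mean is $J$.

\subsection{Identification}

We make the two positivity assumptions of \cite{static}.

\medskip\noindent
\textit{Positivity assumption (off-policy RL):} $q$-almost surely, $\pi_{sim}(A^t\mid H^{t-1})>0$ for all $t\leq T$.

\medskip\noindent
\textit{Positivity assumption (semi-offline RL):} $q$-almost surely, $e(R^T,X_o)>0$.

\medskip\noindent
These and the assumptions of Section \ref{sec_problem} are in force in all theorems below. Sums over continuous variables denote integrals.

\begin{theorem}
\label{thm_id}
(Identification of $J$).
The target $J=\E_{p'}[C_{(\pi_\alpha)}]$ is identified by
\begin{equation}
\label{eq_id}
J=\sum_{G^T,R,Y}c(H^{T-1},Y)\,p'(Y\mid G^T)\,q'(G^T,R),
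\end{equation}
where the sum includes runs of every length and
\begin{equation}
\label{eq_qprime}
q'(G^T,R)=\pi_\beta(R\mid R\geq R^T,X_o)\,
\prod_{t=1}^{T}\pi_\alpha(A^t\mid H^{t-1})
\prod_{t=1}^{T-1}p'(X^t\mid G^t)\;p(X^0,X_o).
\end{equation}
The value does not depend on how the $p'$-conditionals are defined on $p'$-null sets.
\end{theorem}

\begin{proof}
Fix a string of actions $a=(a^1,\dots,a^t)$. Let $s(a)$ mark the features that it requests, and let $E_a$ be the event that the run begins with $a$. Reading $Z$ along $a$ gives histories $h^0,\dots,h^{t-1}$. Put $U_a=(X_o,h^{t-1})$, which is a function of $Z$. By the definitions of the two laws and Eq.~\ref{eq_mar},
\begin{equation}
\label{eq_strings}
\begin{aligned}
q(E_a\mid Z)&=\alpha_a:=\prod_{\tau=1}^t\pi_\alpha(a^\tau\mid h^{\tau-1}),\\
p'(E_a\mid Z)&=\sigma_a:=\sum_r\pi_\beta(r\mid X_o)\,b_a(r),
\qquad b_a(r):=\prod_{\tau=1}^t\pi'_{sim}(a^\tau\mid h^{\tau-1},r).
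\end{aligned}
\end{equation}

\noindent\textit{1) Bayes' rule.}
Both $\alpha_a$ and $\sigma_a$ depend on $Z$ only through $U_a$. They therefore cancel when we condition on $U_a$ and $E_a$:
\[
q(dz\mid U_a,E_a)=p(dz\mid U_a)=p'(dz\mid U_a,E_a).
\]
Up to $p$-null sets, the first equality holds where $\alpha_a>0$ and the second where $\sigma_a>0$.

\smallskip\noindent\textit{2) Positivity.}
For $p$-almost every $Z$ with $\alpha_a>0$, off-policy positivity and condition 2 of Definition \ref{def_blocked} give $b_a(r)>0$ for all $r\geq s(a)$. Since $s(a)\leq R^T$ on $E_a$, semi-offline positivity gives $\pi_\beta(r\mid X_o)>0$ for one such $r$. Hence $\sigma_a>0$, and both equalities hold. On $E_a$, knowing $U_a$ is the same as knowing $G^t$. Letting $a$ vary, we obtain
\begin{equation}
\label{eq_key}
p'(dz\mid G^t)=q(dz\mid G^t)\qquad q\text{-almost surely}.
\end{equation}

\noindent\textit{3) Chain rule.}
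In the order in which the variables are revealed, $q$ factorizes as
\[
q(G^T,Y)=p(X^0,X_o)\prod_{t=1}^{T}\pi_\alpha(A^t\mid H^{t-1})\prod_{t=1}^{T-1}q(X^t\mid G^t)\;q(Y\mid G^T).
\]
Given $G^t$, both $X^t$ and $Y$ are coordinates of $Z$. By Eq.~\ref{eq_key}, we may replace each $q$-conditional on the right by any version of the $p'$-conditional. Integrating $c$ gives Eq.~\ref{eq_id}, because the one additional factor, $\pi_\beta(R\mid R\geq R^T,X_o)$, sums to one over $R$. Every factor is known or is determined by the law of $(X,R,Y)$.
\end{proof}

\begin{remark}
(Continuous features).
The cancellation in step 1 needs no densities. Suppose that $U$ is a function of $Z$ and that an event $E$ has probability $w(U)$ given $Z$. For bounded $f$ and $k$, with $\bar f(U)=\E[f(Z)\mid U]$,
\[
\E\big[(f(Z)-\bar f(U))\,k(U)\,\I(E)\big]=\E\big[(f(Z)-\bar f(U))\,k(U)\,w(U)\big]=0.
\]
\end{remark}

\begin{remark}
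(Agreement with the statement in \cite{static}).
Eqs.~\ref{eq_id} and \ref{eq_qprime} are the formulas of \cite{static}, with the deterministic cost summed out and the factor for $t=0$ merged into $p(X^0,X_o)$. A history always records which features its values belong to.

That paper writes semi-offline positivity in two ways, with full-data conditionals (as we do) and with $p'$-conditionals. The two are equivalent. Without semi-offline positivity, steps 1 and 2 still give Eq.~\ref{eq_key} on $\{e(R^t,X_o)>0\}$. The processes that $\pi_\alpha$ generates from the two families of conditionals thus have the same law up to and including the first action with $e(R^t,X_o)=0$. They assign the same probability to the occurrence of such an action.
\end{remark}

For the Bellman equation, let $C_{(\overline\pi_\alpha^{t+1})}$ be the cost when the first $t$ actions are simulated and $\pi_\alpha$ takes over afterwards. The value functions of \cite{static} are
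\[
Q^t=\E_{p'}\big[C_{(\overline\pi_\alpha^{t+1})}\mid G^t\big]\quad(1\leq t\leq T),
\qquad
V^t=\E_{p'}\big[C_{(\overline\pi_\alpha^{t+1})}\mid X_o,H^t\big]\quad(0\leq t<T).
\]

\begin{theorem}
\label{thm_bellman}
(Bellman equation).
Put $V^T=C$. Then, $q$-almost surely and for $1\leq t\leq T$,
\[
Q^t=\E_{p'}[V^t\mid G^t],
\qquad
V^{t-1}=\sum_{A^t}\pi_\alpha(A^t\mid H^{t-1})\,Q^t .
\]
Moreover, $Q^t=\E_q[C\mid G^t]=\E_q[V^t\mid G^t]$ and $V^{t-1}=\E_q[C\mid X_o,H^{t-1}]$.
\end{theorem}

\begin{proof}
Given $Z$, $R$ and $E_a$, the mean cost of continuing with $\pi_\alpha$ is a function $m_a(Z)$, whichever policy produced $a$. On $E_a$, Eq.~\ref{eq_key} therefore gives
\[
Q^t=\E_{p'}[m_a(Z)\mid G^t]=\E_q[m_a(Z)\mid G^t]=\E_q[C\mid G^t].
\]
Steps 1 and 2 remain valid when $X_{(1),a^t}$ is appended to $U_a$, so likewise $V^t=\E_q[C\mid X_o,H^t]$ for $1\leq t<T$. For $t=0$, this holds by definition. Both recursions are now the tower property under $q$, and Eq.~\ref{eq_key} replaces $q$ by $p'$ in the first.
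\end{proof}

\subsection{Estimation}

Let $\hat e$ and $\hat Q^t=\hat Q(G^t)$ be working models. As in the proofs of \cite{static}, we treat them as fixed functions and call them correct if they equal $e$ and $Q^t$. We take $\hat Q$ to be bounded, $\hat e$ to be positive where $e$ is, and
\[
\lambda^t=e(R^t,X_o)\big/\hat e(R^t,X_o)
\]
to be $q$-integrable. Set $\hat\rho^0=1$, $\hat V^T=C$ and, for $1\leq t\leq T$,
\[
\hat\rho^t=\frac{\I(R\geq R^t)}{\hat e(R^t,X_o)}\prod_{\tau=1}^t\frac{\pi_\alpha(A^\tau\mid H^{\tau-1})}{\pi'_{sim}(A^\tau\mid H^{\tau-1},R)},
\qquad
\hat V^{t-1}=\sum_{A^t}\pi_\alpha(A^t\mid H^{t-1})\,\hat Q^t .
\]
The estimators of \cite{static} average the following quantities over independent simulated records.

\medskip\noindent
\textit{1) Inverse probability weighting (IPW):} $\hat\rho^TC$.

\medskip\noindent
\textit{2) Direct method (DM):} $\hat V^0$.

\medskip\noindent
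\textit{3) Double reinforcement learning (DRL):}
\[
\hat\phi=\hat\rho^TC+\sum_{t=1}^T\big(\hat\rho^{t-1}\hat V^{t-1}-\hat\rho^t\hat Q^t\big)
=\hat V^0+\sum_{t=1}^T\hat\rho^t\big(\hat V^t-\hat Q^t\big).
\]
By the law of large numbers, each estimator is consistent if its quantity has $p'$-mean $J$.

\begin{theorem}
\label{thm_ipw}
(Consistency of IPW and DM).
If $\hat e$ is correct, then $\E_{p'}[\hat\rho^TC]=J$. If $\hat Q$ is correct, then $\E_{p'}[\hat V^0]=J$.
\end{theorem}

\begin{proof}
For any $\hat e$ and any string $a$ of length $t$, in the notation of Eq.~\ref{eq_strings},
\begin{equation}
\label{eq_weight}
\E_{p'}\big[\hat\rho^t\,\I(E_a)\mid Z\big]
=\sum_{r\geq s(a)}\pi_\beta(r\mid X_o)\,b_a(r)\,\frac{\alpha_a}{b_a(r)\,\hat e(s(a),X_o)}
=\E_q\big[\lambda^t\,\I(E_a)\mid Z\big].
\end{equation}
Where $\alpha_a>0$, the denominators are positive by step 2. Where $\alpha_a=0$, both expectations vanish. If $\hat e$ is correct, then $\lambda^t=1$. The first claim follows by multiplying by the cost, summing over the strings that end in ``stop'', and averaging over $Z$.

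If $\hat Q$ is correct, Theorem \ref{thm_bellman} gives $\hat V^0=\E_q[C\mid X_o,X^0]$. The second claim follows because $(X_o,X^0)$ has the same law under $p'$ and $q$.
\end{proof}

\begin{theorem}
\label{thm_dr}
(Double robustness of DRL).
The bias of the DRL estimator is
\begin{equation}
\label{eq_bias}
\E_{p'}[\hat\phi]-J=\E_q\Big[\sum_{t=1}^T(\lambda^t-1)\big(\hat V^t-\hat Q^t\big)\Big].
\end{equation}
It is zero if $\hat e$ or $\hat Q$ is correct.
\end{theorem}

\noindent The proof is given in Appendix \ref{app_dr}.

\begin{theorem}
\label{thm_if}
(An influence function).
Let $\phi$ denote $\hat\phi$ with both models correct. If $\phi$ has finite variance, then $\Psi=\phi-J$ is an influence function of $J$. That is, $\E_{p'}[\Psi]=0$, and along every regular parametric submodel for $(p,\pi_\beta)$ we have $\nabla_\theta J=\E_{p'}[\Psi S]$ at the truth, where $S$ is the score of the simulated record.
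\end{theorem}

\noindent Appendix \ref{app_if} deduces this from Theorem \ref{thm_dr}.

\section{Discussion and Future Work}
\label{sec_discussion}

We close with three questions about the argument.

\medskip
\textit{1) Why is no intervention on $R$ needed?}
The simulated actions depend on $R$, so an argument that exchanges policies step by step has to adjust for $R$. It must then keep $R$ away from the values under which the next action is blocked. This is the purpose of the auxiliary intervention in \cite{static}. In Eq.~\ref{eq_strings}, $R$ is summed out at the start. The sum $\sigma_a$ may be complicated, but we use only that it is a function of $U_a$ and is positive where $\alpha_a$ is.

\textit{Conclusion:} One cancellation replaces the auxiliary interventions and the counterfactual independences at all steps.

\medskip
\textit{2) Why not begin with importance weights?}
A change of measure, as in Eq.~\ref{eq_weight}, identifies $J$ in weighted form. To reach Eq.~\ref{eq_id} or the Bellman equation from there, one must still show that the simulation has the correct feature and label conditionals. That fact is Eq.~\ref{eq_key}, and it already implies the theorem by the chain rule.

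\textit{Conclusion:} The weights are needed for the IPW and DRL estimators, but the identification proof can omit them.

\medskip
\textit{3) What is not addressed?}
We do not treat the extension in \cite{static} to data missing not at random, convergence rates with fitted working models, or the efficiency of $\Psi$. The proof also relies on Eq.~\ref{eq_mar}. If $\pi_\beta$ depended on features outside $U_a$, then $\sigma_a$ would in general not cancel.

\textit{Conclusion:} Other missingness models, including the time-varying one of \cite{timevarying}, need a further argument.

\section{Conclusion}

Given $X_o$ and the features revealed so far, the actions carry no information about the remaining features or the label. This is true both at deployment and in the blocked simulation. Under positivity, the two processes therefore share their conditionals on the histories that the agent reaches, and the identification theorem of \cite{static} is the chain rule written with these conditionals.

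\appendix

\section{Proof of Theorem \ref{thm_dr}}
\label{app_dr}

\begin{proof}
We have
\begin{align*}
\E_{p'}[\hat\phi]&\overset{*_1}{=}\E_q\Big[\hat V^0+\sum_{t=1}^T\lambda^t\big(\hat V^t-\hat Q^t\big)\Big],\\
J&\overset{*_2}{=}\E_q\Big[C+\sum_{t=1}^T\big(\hat V^{t-1}-\hat Q^t\big)\Big]
\overset{*_3}{=}\E_q\Big[\hat V^0+\sum_{t=1}^T\big(\hat V^t-\hat Q^t\big)\Big],
\end{align*}
for the following reasons:
\begin{itemize}
\item $*1)$: On $E_a$, with $a$ of length $t$, the difference $\hat V^t-\hat Q^t$ is a bounded function of $Z$. We multiply Eq.~\ref{eq_weight} by it, sum over all nonempty strings and average over $Z$. The term $\hat V^0$ has the same law under $p'$ and $q$.
\item $*2)$: The first $t-1$ actions determine whether $T\geq t$. On that event, $\hat V^{t-1}=\E_q[\hat Q^t\mid X_o,H^{t-1}]$, so each added term has mean zero.
\item $*3)$: We shift the index and use $\hat V^T=C$.
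\end{itemize}
Subtracting the two lines gives Eq.~\ref{eq_bias}. If $\hat e$ is correct, then $\lambda^t=1$. If $\hat Q$ is correct, then $\E_q[\hat V^t-\hat Q^t\mid G^t]=0$ by Theorem \ref{thm_bellman}, while $\lambda^t$ is a function of $G^t$. In both cases the bias vanishes.
\end{proof}

\section{Proof of Theorem \ref{thm_if}}
\label{app_if}

\begin{proof}
Theorem \ref{thm_dr} gives $\E_{p'}[\Psi]=0$. Let $u(Z)$ and $v(R,X_o)$ be bounded, with $\E[u]=0$ and $\E[v\mid X_o]=0$. We hold the function $\phi$ fixed and perturb one part of the model at a time. For small $\theta\neq0$, the null sets are unchanged, so the assumptions continue to hold.

\medskip\noindent
\textit{Scenario 1:} Replace $p$ by $(1+\theta u)p$. The function $e$ remains correct, so Theorem \ref{thm_dr} gives $\E_{p'}[(1+\theta u)\phi]=\E_q[(1+\theta u)C]$. Hence $\E_{p'}[\Psi u]=\E_q[Cu]$.

\medskip\noindent
\textit{Scenario 2:} Replace $\pi_\beta$ by $(1+\theta v)\pi_\beta$. Neither $J$ nor $Q^t=\E_q[C\mid G^t]$ changes, and $\lambda^t$ is bounded. Theorem \ref{thm_dr} gives $\E_{p'}[(1+\theta v)\phi]=J$. Hence $\E_{p'}[\Psi v]=0$.

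\medskip\noindent
Since $\Psi$ and $C$ are square integrable, both identities extend to square-integrable $u$ and $v$ by truncating and recentering. Now take a regular submodel, with score $u$ for $p$ and score $v$ for $\pi_\beta$. The policies are known, so $S$ is the conditional expectation of $u+v$ given the simulated record, of which $\Psi$ is a function. The target $J$ is the $p$-mean of the bounded function $\E_q[C\mid Z]$, which does not depend on $\theta$. Therefore
\[
\nabla_\theta J=\E_q[Cu]=\E_{p'}[\Psi(u+v)]=\E_{p'}[\Psi S].\qedhere
\]
\end{proof}

\end{document}
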